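\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Ent}{\mathfrak{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Multilevel Source Polarization for Non-Stationary Erasure Distributions: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sakai, Iwata, and Fujisaki stated that the asymptotic distribution of multilevel polarization, for independent erasure distributions on a locally cyclic group, can be computed from the Ces\`aro average $Q$ of the source. We show that the statement is false as printed, and we give a short, self-contained proof of a corrected version. Their algorithm, once repaired, evaluates a one-line formula. Assuming that $Q$ exists and is a probability distribution, we prove that this formula gives the asymptotic distribution if and only if an order condition and a tail condition hold. When the entropy rate is finite and agrees with $Q$, both conditions hold for stationary sources, for convergent sources, and for arbitrary sources on a Pr\"ufer group. The proof attaches one binary erasure recursion to each prime power and polarizes it by the Cauchy--Schwarz inequality.
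\end{abstract}

\section{Introduction}

Ar{\i}kan's polar transform \cite{arikan09} turns independent binary symbols into symbols that are, given their predecessors and the side information, mostly either almost determined or almost uniform \cite{arikan10,sasoglu}. On a larger group, intermediate levels can survive.

\subsection{Multilevel Polarization and Its Asymptotic Distribution}

Park--Barg \cite{park}, Sahebi--Pradhan \cite{sahebi}, and Nasser--Telatar \cite{nasser} showed that the levels on a finite group correspond to subgroups. The limiting proportions of the levels form the \emph{asymptotic distribution}. Sakai, Iwata, and Fujisaki computed it for stationary erasure channels on finite cyclic groups \cite{sif18a,sif18b}. In \cite[Theorem~2]{sif19}, they stated an extension to non-stationary erasure distributions on locally cyclic groups, with an answer given by an algorithm whose only input from the source is its Ces\`aro average $Q$. Their argument derives coupled recursions on the intervals of length at most two in the subgroup lattice, and refers to \cite[Section~IV]{sif18b} for the limiting analysis.

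\subsection{Related Problem: Non-Stationary Binary Polarization}

Alsan and Telatar \cite{alsan} proved that an arbitrary sequence of binary-input channels polarizes. Mahdavifar \cite{mahdavifar} obtained fast polarization by modifying the transform. With two levels, a conservation law fixes the proportions, so the order of the channels does not affect them. We shall see that on $\mathbb{Z}/6\mathbb{Z}$ it does.

\subsection{Contributions of This Study}

Theorem~2 of \cite{sif19} cannot be proved as printed. Section~\ref{sec:examples} shows that two sources with the same $Q$ can have different asymptotic distributions, that heavy tails can make every entropy infinite, and that the algorithm can err even for a stationary source.

We therefore determine exactly when the intended conclusion is true. The repaired algorithm evaluates the closed formula \eqref{eq:mu}. Under the standing assumptions of \cite{sif19}, Theorem~\ref{th:main} gives a necessary and sufficient condition for this formula to be the asymptotic distribution. Corollary~\ref{cor:main} verifies the condition, under an entropy-rate hypothesis that is automatic for finite groups, for the classes singled out in \cite{sif19}: stationary sources, convergent sources, and sources on a Pr\"ufer group. The proofs use no lattice identities, no martingales, and no earlier polarization theorem.

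Several ingredients have precedents. The coset recursion in Lemma~\ref{lem:reduce} is \cite[Theorem~1]{sif19}, which we reprove. Describing a subgroup by prime powers is an instance of Birkhoff's representation of distributive lattices \cite{birkhoff}. For stationary channels, conservation, order preservation, and the limit for two primes at a time appear in \cite[Lemmas~3, 4, and~6]{sif18a}, the closest antecedent of \eqref{eq:mu}. Lemma~\ref{lem:binary} is a quantitative form of the erasure case of \cite{alsan}, which also uses a quadratic potential. Its last step is borrowed from the standard bound on the total influence of a monotone Boolean function \cite[Chapter~2]{odonnell}. The comparison in Corollary~\ref{cor:main} is the argument of Crandall and Tartar \cite{crandall}.

\section{Problem Formulation and a Basic Lemma}

\subsection{Erasure Distributions on a Locally Cyclic Group}

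Let $G$ be a locally cyclic group, i.e., one whose finitely generated subgroups are cyclic. It is countable and abelian, and we write it additively. Two finite subgroups $H,K$ lie in the finite cyclic group $H+K$, so
\begin{equation}
|H+K|=\operatorname{lcm}(|H|,|K|),\quad |H\cap K|=\gcd(|H|,|K|).
\label{eq:lcm}
\end{equation}
In particular, a finite subgroup is determined by its order.

The letters $q,r$ range over all prime powers $p^k$ with $k\ge1$. With $\Lambda(p^k):=\log p\ge\log2$, we have $\log d=\sum_{q\mid d}\Lambda(q)$.

The \emph{source} is a sequence of independent pairs $(X_i,Y_i)$, $i\ge1$, each following an \emph{erasure distribution}: $Y_i$ is a coset of a random finite subgroup $S_i$ of $G$, and $X_i$ is uniform on $Y_i$ given $Y_i$.

\subsection{Recursive Construction}

An \emph{$n$-block} is a set $\{b2^n+1,\dots,(b+1)2^n\}$ with $b\ge0$. A \emph{rule} is a map from pairs to pairs. It generates sequences $f_n=(f_n^{(i)})_{i\ge1}$ from an initial sequence $f_0$ by
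\begin{equation*}
\big(f_{n-1}^{(b2^n+j)},f_{n-1}^{(b2^n+2^{n-1}+j)}\big)
\mapsto
\big(f_n^{(b2^n+2j-1)},f_n^{(b2^n+2j)}\big)
\end{equation*}
for $b\ge0$ and $1\le j\le2^{n-1}$. The polar transform $U_n$ is generated from $U_0^{(i)}=X_i$ by the rule $(x,y)\mapsto(x+y,y)$.\footnote{This is the transform drawn in \cite[Fig.~1]{sif19}. The displayed recursion there omits the block offset.} For a finite subgroup $N$, put
\begin{equation*}
\Ent_n^{(i)}[N]:=H\big(U_n^{(i)}+N \,\big|\, \{U_n^{(j)}\}_{j<i},\{Y_j\}_{j\ge1}\big),
\end{equation*}
and let $\Ent_n^{(i)}:=\Ent_n^{(i)}[\{0\}]$. The indices at level $N$ form the set
\begin{equation*}
E_n(N,\delta):=\big\{i:\Ent_n^{(i)}[N]<\delta,\ \big|\Ent_n^{(i)}-\log|N|\big|<\delta\big\}.
\end{equation*}

\begin{definition}
\label{def:prop}
Sets $E_n\subset\mathbb{N}$ have \emph{limiting proportion} $c$ if
\begin{equation*}
\lim_{n\to\infty}\limsup_{m\to\infty}\bigg|\frac{|E_n\cap[1,m2^n]|}{m2^n}-c\bigg|=0 .
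\end{equation*}
They are \emph{negligible} if this holds with $c=0$.
\end{definition}

Whenever the limits over $m$ exist, this is the iterated limit of \cite[Theorem~2]{sif19}. For a nonnegative sequence $f$, write $\av{f}:=\limsup_m m^{-1}\sum_{i\le m}f^{(i)}$. Restricting $m$ to multiples of $2^n$ changes neither this upper limit nor the corresponding lower limit. Operations on sequences are entrywise.

\subsection{Polarization of the Erasure Rule}

The \emph{erasure rule} on $[0,1]$ is
\begin{equation*}
(x,y)\mapsto(x^-,x^+):=(x+y-xy,\ xy).
\end{equation*}
It is \emph{monotone}: both outputs are nondecreasing in both inputs. It is also \emph{conservative}: $x^-+x^+=x+y$, so $f_n$ and $f_0$ have the same sum on every $n$-block.

\begin{lemma}
\label{lem:binary}
Let $f_n$ be generated by the erasure rule from any $[0,1]$-valued sequence. For $n\ge1$, the average of $\min\{f_n,1-f_n\}$ over every $n$-block is at most $n^{-1/2}$.
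\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:binary}]
With $v(x):=x(1-x)$, expansion gives
\begin{align}
v(x^-)+v(x^+)&=v(x)+v(y)-2v(x)v(y),\label{eq:v1}\\
x^--x^+&=v(x)+v(y)+(x-y)^2.\label{eq:v2}
\end{align}
Fix an $n$-block and number its positions $0,\dots,2^n-1$. For $t\in\{0,1\}^n$ and $0\le k\le n$, let $g_k(t)$ be the entry of $f_k$ at the position with binary expansion $t_n\cdots t_{k+1}t_1\cdots t_k$. Step $k$ then acts on the pairs of labels that differ only in $t_k$. It writes $x^-$ where $t_k=0$ and $x^+$ where $t_k=1$.

Let $t$ be uniform and $\sigma_k:=(-1)^{t_k}$. For $1\le k\le n$,
\begin{equation*}
\E[\sigma_kg_n]\overset{\text{(a)}}{=}\E[\sigma_kg_k]\overset{\text{(b)}}{\ge}\E[v(g_{k-1})]\overset{\text{(c)}}{\ge}\E[v(g_n)],
\end{equation*}
where (a) holds because every later step preserves the sums of pairs on which $\sigma_k$ is constant; (b) follows from \eqref{eq:v2}; and (c) follows from \eqref{eq:v1}. The $\sigma_k$ are orthonormal with mean zero. Summing over $k$ and applying Cauchy--Schwarz yields
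\begin{equation*}
n\,\E[v(g_n)]\le\E\Big[\big(g_n-\tfrac12\big)\sum_{k=1}^n\sigma_k\Big]\le\frac{\sqrt n}{2}.
\end{equation*}
Finally, $\min\{x,1-x\}\le2v(x)$.
\end{IEEEproof}

\section{Polar Transforms for Erasure Distributions}

Generate subgroups $S_n^{(i)}$ from $S_0^{(i)}=S_i$ by the rule $(H,K)\mapsto(H+K,H\cap K)$, and define
\begin{equation*}
z_n^{(i)}(q):=\mathbb{P}\{q\text{ divides }|S_n^{(i)}|\}.
\end{equation*}
These numbers determine all the entropies, and they evolve separately for each $q$.

\begin{lemma}
\label{lem:reduce}
For each $q$, the sequences $z_n(q)$ are generated by the erasure rule. For each finite subgroup $N$,
\begin{equation}
\Ent_n^{(i)}[N]=\sum_{q\,\nmid\,|N|}\Lambda(q)\,z_n^{(i)}(q).
\label{eq:ent}
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:reduce}]
Two subgroups combined by the rule are independent, since they depend on disjoint sets of the $Y_j$. A prime power divides an lcm exactly when it divides at least one argument, and a gcd exactly when it divides both. So \eqref{eq:lcm} proves the first assertion.

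Now condition on all the $Y_j$. We show by induction on $n$ that $U_n^{(i)}$, given its predecessors, is uniform on a coset of $S_n^{(i)}$. The case $n=0$ is the definition of the source. Different $n$-blocks are independent, so only predecessors in the same block matter. The first $2j-2$ entries of an $n$-block are in bijection with the first $j-1$ entries of each of its two halves at stage $n-1$. Given these, the $j$th entries $V,W$ of the halves are independent and uniform on cosets of the corresponding subgroups $H,K$. Addition $H\times K\to H+K$ is a surjective homomorphism with kernel $\{(-g,g):g\in H\cap K\}$. Hence $V+W$ is uniform on a coset of $H+K$, and given $V+W$, the variable $W$ is uniform on a coset of $H\cap K$. This completes the induction.

Modulo $N$, a uniform element of a coset of $S$ is uniform on $|S|/\gcd(|S|,|N|)$ points. The logarithm of this number is the sum of $\Lambda(q)$ over the $q$ that divide $|S|$ but not $|N|$. Taking expectations gives \eqref{eq:ent}.
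\end{IEEEproof}

\section{Multilevel Source Polarization Analysis}

\subsection{The Asymptotic Distribution}

As in \cite{sif19}, we assume from now on that
\begin{equation*}
Q(N):=\lim_{m\to\infty}\frac1m\sum_{i=1}^m\mathbb{P}\{S_i=N\}
\end{equation*}
exists for every finite subgroup $N$, and that $Q$ is a probability distribution.\footnote{The second property is asserted in \cite{sif19}. For infinite $G$ it has to be assumed, since mass can escape to ever larger subgroups.} Put
\begin{equation*}
a(q):=Q\{J:q\text{ divides }|J|\}.
\end{equation*}
Then $a(q)\to0$ as $q\to\infty$. Pointwise convergence of probability vectors implies convergence in total variation, so $z_0(q)$ has Ces\`aro mean $a(q)$. By conservation, so does every $z_n(q)$. With $x_+:=\max\{x,0\}$ and $\min\emptyset:=1$, define
\begin{equation}
\boxed{\ \mu(N):=\Big(\min_{q\,\mid\,|N|}a(q)-\max_{q\,\nmid\,|N|}a(q)\Big)_+\ }
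\label{eq:mu}
\end{equation}

This is a probability distribution. Indeed, for $0<\tau<1$, the set $\{q:a(q)>\tau\}$ is finite, consists of orders of subgroups, and contains the prime-power divisors of its members. By \eqref{eq:lcm}, it is the set of prime-power divisors of $|N_\tau|$ for a unique finite subgroup $N_\tau$. If $\tau$ is uniform, then $N_\tau$ has law $\mu$.

Finally, let $T_n(R):=\sum_{q>R}\Lambda(q)z_n(q)$ be the entropy carried by the prime powers above $R$.

\begin{theorem}
\label{th:main}
Suppose that $Q$ exists and is a probability distribution. The sets $E_n(N,\delta)$ have limiting proportion $\mu(N)$ for every finite subgroup $N$ and every $0<\delta<\log2$ if and only if both of the following conditions hold:
\begin{gather}
\lim_{n\to\infty}\big\langle(z_n(q)-z_n(r))_+\big\rangle=0\quad\text{if }a(q)\le a(r),\tag{O}\label{O}\\
\lim_{R\to\infty}\limsup_{n\to\infty}\big\langle\min\{1,T_n(R)\}\big\rangle=0.\tag{T}\label{T}
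\end{gather}
\end{theorem}

The bound on $\delta$ is needed: if $|G|=2$ and $\delta>\log2$, then every index belongs to both levels.

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
\emph{1) Sufficiency.} Let $A_n(q):=\{i:z_n^{(i)}(q)>1/2\}$. Lemmas~\ref{lem:binary} and~\ref{lem:reduce} give
\begin{equation}
\big\langle|z_n(q)-\one_{A_n(q)}|\big\rangle\le n^{-1/2}.
\label{eq:round}
\end{equation}
Thus $A_n(q)$ has limiting proportion $a(q)$. By \eqref{O} and \eqref{eq:round}, $A_n(q)\setminus A_n(r)$ is negligible whenever $a(q)\le a(r)$.

Let $D$ be the set of prime-power divisors of $|N|$. Choose $u\in D$ and $w\notin D$ attaining the minimum and the maximum in \eqref{eq:mu}. If $D$ is empty, read $a(u)=1$ and $A_n(u)=\mathbb{N}$. For fixed $R\ge\max\{|N|,w\}$, put
\begin{equation*}
B_n:=\bigcap_{q\in D}A_n(q)\ \setminus\bigcup_{q\le R,\ q\notin D}A_n(q).
\end{equation*}
Up to negligible sets, the intersection is $A_n(u)$, the union is $A_n(w)$, and one of these contains the other. Hence $B_n$ has limiting proportion $(a(u)-a(w))_+=\mu(N)$.

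To compare $B_n$ with $E_n:=E_n(N,\delta)$, let
\begin{equation*}
\eta_n:=T_n(R)+\sum_{q\le R}\Lambda(q)\,|z_n(q)-\one_{A_n(q)}|
\end{equation*}
and $\rho:=\min\{\delta,\log2-\delta\}$. Suppose that $\eta_n^{(i)}<\rho$, and put $D':=\{q\le R:i\in A_n(q)\}$. By \eqref{eq:ent}, the entropies $\Ent_n^{(i)}[N]$ and $\Ent_n^{(i)}$ differ by less than $\rho$ from $\sum_{q\in D'\setminus D}\Lambda(q)$ and $\sum_{q\in D'}\Lambda(q)$, respectively. Therefore:
\begin{itemize}
\item if $D'=D$, then $i\in E_n$;
\item if $D'\not\subset D$, then $\Ent_n^{(i)}[N]>\log2-\rho\ge\delta$;
\item if $D'\subsetneq D$, then $\Ent_n^{(i)}<\log|N|-\delta$.
\end{itemize}
So such an $i$ lies in $E_n$ exactly when it lies in $B_n$. Markov's inequality and \eqref{eq:round} now give
\begin{equation*}
\rho\,\av{\one_{E_n\triangle B_n}}\le\big\langle\min\{1,T_n(R)\}\big\rangle+n^{-1/2}\sum_{q\le R}\Lambda(q).
\end{equation*}
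Let $n\to\infty$ and then $R\to\infty$, and apply \eqref{T}.

\emph{2) Necessity.} Fix $0<\delta<1/10$. Choose a finite family $\mathcal F$ of subgroups, each with positive $\mu$-mass, such that $\mu(\mathcal F)>1-\delta$. For $i\in E_n(N,\delta)$, formula \eqref{eq:ent} gives
\begin{equation*}
\sum_{q\,\nmid\,|N|}\Lambda(q)z_n^{(i)}(q)<\delta,\quad
\sum_{q\,\mid\,|N|}\Lambda(q)\big(1-z_n^{(i)}(q)\big)<2\delta.
\end{equation*}
Each $z_n^{(i)}(q)$ is thus within $3\delta<1/2$ of the indicator that $q$ divides $|N|$. So the sets $E_n(N,\delta)$, $N\in\mathcal F$, are disjoint, and their union has limiting proportion greater than $1-\delta$.

On this union, $T_n(R)<\delta$ for all $R\ge\max_{N\in\mathcal F}|N|$. Moreover, if $a(q)\le a(r)$ and $q$ divides $|N|$ for some $N\in\mathcal F$, then $r$ divides $|N|$, since otherwise $\mu(N)=0$. Hence $(z_n(q)-z_n(r))_+<6\delta$ on the union. The upper limits in \eqref{O} and \eqref{T} are therefore at most $7\delta$, and $\delta$ is arbitrarily small.
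\end{IEEEproof}

\subsection{Sufficient Conditions on the Source}

\begin{corollary}
\label{cor:main}
Suppose that $Q$ exists, is a probability distribution, and satisfies
\begin{equation}
\lim_{m\to\infty}\frac1m\sum_{i=1}^mH(X_i\mid Y_i)=\sum_NQ(N)\log|N|<\infty.
\label{eq:rate}
\end{equation}
Then $E_n(N,\delta)$ has limiting proportion $\mu(N)$, for all finite $N$ and $0<\delta<\log2$, in each of the following cases:
\begin{enumerate}
\item[(i)] $S_i$ converges in distribution, e.g., the source is stationary;
\item[(ii)] $G$ is a cyclic $p$-group or the Pr\"ufer $p$-group;
\item[(iii)] almost surely, when the laws of the $S_i$ are themselves drawn independently from one fixed distribution.
\end{enumerate}
\end{corollary}

Condition \eqref{eq:rate} is automatic for finite $G$. For a stationary source it only says that $H(X_1\mid Y_1)<\infty$.

\begin{IEEEproof}[Proof of Corollary~\ref{cor:main}]
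The sum over $N$ in \eqref{eq:rate} equals $\sum_q\Lambda(q)a(q)$. Subtract the terms with $q\le R$ from both sides and use conservation to get
\begin{equation*}
\av{T_n(R)}=\av{T_0(R)}=\sum_{q>R}\Lambda(q)a(q).
\end{equation*}
This proves \eqref{T}.

For \eqref{O}, let $a(q)\le a(r)$, and generate $y_n$ by the erasure rule from $y_0:=\max\{z_0(q),z_0(r)\}$. Monotonicity gives $y_n\ge\max\{z_n(q),z_n(r)\}$. By conservation,
\begin{align*}
\av{(z_n(q)-z_n(r))_+}&\le\av{y_n-z_n(r)}\\
&=\av{(z_0(q)-z_0(r))_+}.
\end{align*}
The sequence $z_0(q)-z_0(r)$ converges in case (i). In case (ii) it does not change sign, because the subgroups form a chain. In both cases the right side equals $(a(q)-a(r))_+=0$.

In case (iii), let $\bar z_n(q)$ be the expectation of $z_n(q)$ over the draw. By independence, it is generated by the erasure rule from a constant sequence, whose value is $a(q)$ by the strong law. So $\bar z_n(q)\le\bar z_n(r)$, and the expectation of $(z_n(q)-z_n(r))_+$ is at most
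\begin{equation*}
\min\{\bar z_n(q),1-\bar z_n(r)\}\le\min\{\bar z_n(r),1-\bar z_n(r)\}.
\end{equation*}
The $n$-blocks are i.i.d. The strong law and Lemma~\ref{lem:binary} give $\av{(z_n(q)-z_n(r))_+}\le n^{-1/2}$ almost surely, simultaneously for the countably many triples $(n,q,r)$.
\end{IEEEproof}

\subsection{Comparison with the Printed Statement}
\label{sec:examples}

Neither \eqref{O} nor \eqref{T} follows from the assumptions of \cite{sif19}. In the examples, $0<\delta<\log2$.

\begin{example}[$Q$ does not determine the answer]
Let $G=\mathbb{Z}/6\mathbb{Z}$, and let the $S_i$ be nonrandom with period four. Then $i\in E_n(N,\delta)$ exactly when $S_n^{(i)}=N$. For two such sources, the orders of the subgroups evolve as follows:
\begin{align*}
(6,1,2,3)&\mapsto(6,1,6,1)\mapsto(6,6,1,1),\\
(6,2,3,1)&\mapsto(6,2,3,1)\mapsto(6,3,2,1).
\end{align*}
Later steps combine each subgroup with a copy of itself, so the proportions no longer change. Both sources have uniform $Q$. The first has two levels of mass $1/2$, and the second has four levels of mass $1/4$. Hence no function of $Q$ gives the asymptotic distribution of every source.

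Alternating between the two patterns on rapidly lengthening stretches leaves $Q$ unchanged, but the limit over $m$ then fails to exist for every $n\ge2$. This is why Definition~\ref{def:prop} uses an upper limit.
\end{example}

\begin{example}[Heavy tails]
Take a stationary source on the Pr\"ufer $p$-group with $a(p^k)=1/\log(k+3)$ for $k\ge1$. Since $x^-\ge x^+=xy$, we have $z_n^{(i)}(q)\ge a(q)^{2^n}$. By \eqref{eq:ent}, every $\Ent_n^{(i)}$ is infinite, so every $E_n(N,\delta)$ is empty.
\end{example}

It remains to identify \eqref{eq:mu} with the intended output of \cite[Algorithm~1]{sif19}. We may assume that $G$ is a torsion group, since otherwise $\{0\}$ is its only finite subgroup. The algorithm climbs from $K=\{0\}$ using
\begin{align*}
\beta(K,H)&:=Q\{J:J\cap H=J\cap K\},\\
\chi(K,L,H)&:=Q\{J:J+K=J+L,\ J\cap H=J\cap L\}.
\end{align*}
A pass selects $K\subset L\subset H$ with both indices prime. It assigns to $K$ the mass $\beta(K,H)-\alpha$, plus $\chi(K,L',H)$ if a second subgroup $L'$ lies strictly between $K$ and $H$, and it moves to $L$. Here we read $\alpha$ as the total mass assigned in earlier passes.

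Let $q$ be the prime power dividing $|L|$ but not $|K|$, and $r$ the one dividing $|H|$ but not $|L|$. Then $\beta(K,H)$ is the $Q$-probability that neither divides $|J|$. If $q$ and $r$ are powers of one prime, this is $1-a(q)$ and there is no $L'$. Otherwise, $\chi(K,L',H)$ is the probability that $r$ divides $|J|$ and $q$ does not. Either way, the assigned mass is $1-a(q)-\alpha$. The same holds in the algorithm's branch for $K$ of prime index in $G$, and $K=G$ receives the remaining mass.

So if $q_1,q_2,\dots$ are adjoined in turn, the successive masses are $1-a(q_1)$, $a(q_1)-a(q_2)$, and so on. This is the law $\mu$ of $N_\tau$, provided that each pass adjoins an available $q$ with the largest $a(q)$. The printed rule instead maximizes $\chi(K,L,H)$ over the pair $(L,H)$, and it must be replaced.

\begin{example}[The selection rule]
Take a stationary source on $\mathbb{Z}/12\mathbb{Z}$ with $|S_i|=6$ with probability $2/3$ and $|S_i|=3$ otherwise. At $K=\{0\}$, the choices $(|L|,|H|)=(2,4),(2,6),(3,6)$ give $\chi=2/3,\,0,\,1/3$. The printed rule takes the first and assigns mass $1/3$ to $\{0\}$. The true mass is $0$, since $a(3)=1$ forces $\Ent_n^{(i)}\ge\log3$ for all $n$ and $i$.
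\end{example}

\section{Concluding Remarks}

Each prime power $q$ polarizes separately, to the value $1$ on a proportion $a(q)$ of the indices. Formula \eqref{eq:mu} expresses that these sets of indices are asymptotically nested.

\subsection{Simple Instances of Theorem~\ref{th:main}}

\subsubsection{Modular arithmetic erasure channels}
Let $G$ be finite cyclic and the source stationary, with $X_i$ uniform and independent of $S_i$. This is the setting of \cite{sif18a,sif18b}. Corollary~\ref{cor:main}(i) applies with no further hypothesis, and the limits over $m$ exist by periodicity. The asymptotic distribution is obtained by sorting the numbers $a(q)$ and taking successive differences.

\subsubsection{Pr\"ufer $p$-group}
For $|N|=p^k$, formula \eqref{eq:mu} reads $\mu(N)=a(p^k)-a(p^{k+1})=Q(N)$, with $a(p^0):=1$. Under \eqref{eq:rate}, Corollary~\ref{cor:main}(ii) therefore gives \cite[Corollary~2]{sif19}, in the sense of Definition~\ref{def:prop} and for $\delta<\log2$. There are infinitely many levels whenever $Q$ has infinite support.

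\subsection{Future Works}

When \eqref{O} fails, the answer depends on how the source is arranged within blocks, and we have not given a formula for it. Groups that are not locally cyclic also need a different idea, because a sum of two subgroups can then contain a cyclic subgroup of prime-power order that lies in neither of them.

\end{document}
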